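\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ad}{ad}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Equivariant Manifold Neural ODEs:\\Short Proofs and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

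\maketitle

\begin{abstract}
\noindent In this paper, we revisit the main theorem of Andersdotter, Persson and Ohlsson on manifold neural ordinary differential equations (NODEs), which asserts that equivariance of a vector field, of its flow and of its time-one map are equivalent. The theorem is false as stated, so it has no proof at full strength. It fails for every non-trivial action of a compact connected Lie group. First, we give a proof in a few lines of all its valid implications and of a corrected converse, in which equivariance is tested at one further time. Second, we prove the original equivalence for gradient fields on closed manifolds with a compact connected group of isometries, and for analytic fields having a zero with real spectrum. Finally, we turn to the accompanying universality results. Pointwise embedding in a flow on the tangent bundle has a two-line proof, while its equivariant version and uniform universality fail in general. We show that augmented NODEs are nevertheless universal in measure on every connected manifold, and locally uniformly universal for isometric actions on Cartan--Hadamard manifolds.
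\end{abstract}

\newpage
\tableofcontents

\section{Introduction}\label{sec:introduction}
Symmetries of data can be built into a continuous-depth network through the equation that defines it. A neural ordinary differential equation (NODE)~\cite{Chen2018} on a manifold $M$~\cite{Falorsi2020,Lou2020,Mathieu2020} is specified by a vector field $\phi$. It sends the input $p$ to the output $h(p)=u(1)$, where
\begin{equation*}
    \dot u(t)=\phi_{u(t)}\,,\quad u(0)=p\,.
\end{equation*}
In other words, $h$ is the time-one map of the flow $\Phi$ of $\phi$. When a group $G$ acts on $M$, symmetry can be required at three levels:
\begin{itemize}
    \item[(i)] the vector field $\phi$ is $G$-equivariant,
    \item[(ii)] the flow $\Phi$ is $G$-equivariant,
    \item[(iii)] the diffeomorphism $h$ is $G$-equivariant.
\end{itemize}
The main theorem of Andersdotter, Persson and Ohlsson~\cite[Theorem~3.4]{APO} asserts that these conditions are equivalent when $M$ and the Lie group $G$ are connected and all orbits have the same dimension.\footnote{Statements and their numbers refer to the arXiv version of~\cite{APO}. We have not compared them with the body of the journal version, whose abstract announces the same results.}

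Our aim is to prove this equivalence as simply as possible, to the extent that it holds. The implication from (iii) to (i) does not hold. Let $G=\R^2$ act on $M=\R^2$ by translations, and take
\begin{equation}\label{eq:rotation}
    \phi=2\pi\,(x\partial_y-y\partial_x)\,.
\end{equation}
All the hypotheses are satisfied. The flow completes one turn in unit time, so $h=\id$ is equivariant. The field $\phi$ is not equivariant, because it is not constant. We therefore prove a corrected theorem for all vector fields, and the original theorem for two classes of fields used in practice.

\subsection{Summary of results}
After fixing notation in \S\ref{sec:preliminaries}, we show in \S\ref{sec:framework} that the equivalence becomes true, for any group, once (iii) is also imposed at a single irrational time (Theorem~\ref{thm:main}). The proof uses only uniqueness of integral curves and the list of closed subgroups of $\R$. Compactness of $G$ never rescues the original statement (Theorem~\ref{thm:always}), and neither does smallness of $\phi$ (Example~\ref{ex:circle}). We then prove that statement for a class of analytic fields (Theorem~\ref{thm:analytic}) and for gradient fields on closed manifolds (Theorem~\ref{thm:gradient}).

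In \S\ref{sec:augmentation} we examine the other principal claim of~\cite{APO}, the universality of NODEs augmented to $TM$. Its Theorem~4.1, with no regularity required of the initial velocity, follows at once from the geodesic flow (Theorem~\ref{thm:geodesic}). Its Theorem~4.5 is false (Example~\ref{ex:shear}), as are its Corollary~4.6 and, for uniform approximation, its Corollary~4.2 (Example~\ref{ex:uniform}). We obtain replacements for both corollaries without changing the model (Theorem~\ref{thm:delay}).

The main contributions are the following:
\begin{itemize}
    \item We disprove the equivalence of (i)--(iii) and give a sharp correction with a very short proof.
    \item We prove the uncorrected equivalence for two classes of vector fields.
    \item We construct explicit augmented NODEs which are universal in measure on connected manifolds (Corollary~\ref{cor:measure}) and equivariantly universal on Cartan--Hadamard manifolds (Corollary~\ref{cor:hadamard}).
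\end{itemize}

\subsection{Related work}\label{sec:related}

\paragraph{Equivariant flows} That (i) implies (iii) on $\R^n$ is due, in the NODE literature, to K\"ohler, Klein and No\'e~\cite{Kohler2020}. The equivalence of (i) and (ii) appears in Katsman et al.~\cite{Katsman2021}, and~\cite{APO} follows that argument. It is the textbook naturality of flows~\cite{LeeSmooth}, and we claim no novelty for it. Both~\cite{Kohler2020} and~\cite{Katsman2021} build their models from gradients of invariant potentials. Theorem~\ref{thm:gradient} is a converse to that construction.

\paragraph{Time-one maps} The difference between a flow and its time-one map is a classical subject~\cite{Kopell1970,Palis1974}. Periodic flows such as~\eqref{eq:rotation}, and the use of two incommensurable times, are folklore there. The role of resonances in the existence and uniqueness of a generating field is studied in~\cite{Ribon,XZhang}, and the lowest-order-term argument in Theorem~\ref{thm:analytic} is borrowed from this kind of normal form theory. We are not aware of an earlier correction to~\cite{APO}, or of an earlier statement of Theorem~\ref{thm:gradient} or Theorem~\ref{thm:delay}.

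\paragraph{Universality of neural ODEs} Euclidean augmentation was developed in~\cite{Dupont2019,Zhang2020}, and second-order models in~\cite{Norcliffe2020,Sander2021,RuizBalet}. Sander et al.~\cite{Sander2021} observe that a free initial velocity represents every map of $\R^n$, and Theorem~\ref{thm:geodesic} is the manifold form of this observation. Homotopy obstructions to uniform approximation appear in~\cite{Kratsios2022,Elamvazhuthi2026}, and we apply the same idea in Example~\ref{ex:uniform}. Elamvazhuthi et al.~\cite{Elamvazhuthi2026} also prove $L^2$ universality for exponential-map outputs, and for time-dependent first-order flows on compact manifolds of dimension at least two. These are the results closest to Corollary~\ref{cor:measure}, which concerns autonomous second-order equations started at rest. The velocity-dependent force in our construction is Rayleigh's~\cite{Rayleigh1883}.

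\section{Mathematical preliminaries}\label{sec:preliminaries}
This section lists the standard facts that we use~\cite{LeeSmooth,LeeRiem,KN}. No result of~\cite{APO} is needed. Throughout, $M$ is a connected smooth manifold without boundary, and vector fields and actions are smooth. As in~\cite{APO}, the field defining a NODE is assumed to have a flow for all times and is not tied to a network architecture.

\subsection{Group actions and flows on manifolds}
We write $L_g$ for the action of an element $g$ of a Lie group $G$, and $\Phi_t$ for the time-$t$ map of $\phi$. A self-map of $M$ is \textit{equivariant} if it commutes with every $L_g$. A flow is equivariant if every $\Phi_t$ is, and a vector field is equivariant if $(L_g)_*\phi=\phi$ for every $g$. The group acts on the tangent bundle $\pi:TM\to M$ by the differentials $(L_g)_*$.

An \textit{induced field} is the generator of a flow $t\mapsto L_{\exp t\xi}$ with $\xi\in\mathfrak g$. For any vector field $X$ we have
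\begin{equation}\label{eq:lie}
    \frac{d}{dt}\Phi_t^*X=\Phi_t^*[\phi,X]\,.
\end{equation}
A connected Lie group is generated by its one-parameter subgroups. For such $G$, a diffeomorphism $h$ is therefore equivariant if and only if $h^*X=X$ for all induced $X$, and $\phi$ is equivariant if and only if $[\phi,X]=0$ for all induced $X$. If $G$ is compact, the closure of each one-parameter subgroup is a torus, so $\mathfrak g$ is spanned by generators of circle subgroups.

\subsection{Complete metrics}
We denote the Riemannian exponential map by $\Exp$. The Hopf--Rinow theorem says that on a complete connected Riemannian manifold, closed bounded sets are compact and each $\Exp_p:T_pM\to M$ is defined everywhere and surjective. If the manifold is also simply connected with non-positive sectional curvature, it is called \textit{Cartan--Hadamard}, and then $(\pi,\Exp):TM\to M\times M$ is a diffeomorphism.

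Every action of a compact group, including the trivial group, preserves a complete metric. To see this, average any metric and any proper smooth function $M\to[0,\infty)$ over $G$, and add $\dd\rho^2$ to the averaged metric, where $\rho$ is the averaged function. Then $\rho$ is proper and $1$-Lipschitz, which forces completeness (cf.~\cite{Gordon1973}).

\section{Geometric framework}\label{sec:framework}
We prove the corrected equivalence in \S\ref{sec:equiv} and show in \S\ref{sec:counter} that a correction is unavoidable. In \S\ref{sec:rigid} we identify vector fields for which none is needed.

\subsection{Equivariance of neural ODEs}\label{sec:equiv}
The idea is to consider all the times at which the flow is equivariant,
\begin{equation*}
    S=\{t\in\R : \Phi_t\circ L_g=L_g\circ\Phi_t \text{ for all } g\in G\}\,.
\end{equation*}
Condition (ii) says that $S=\R$, whereas (iii) says that $1\in S$.

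\begin{theorem}\label{thm:main}
Let $G$ be any group acting on $M$ by diffeomorphisms, let $\phi$ be a vector field with flow $\Phi$, and fix an irrational number $\tau$. The following are equivalent:
\begin{itemize}
    \item[(i)] $\phi$ is equivariant,
    \item[(ii)] $\Phi$ is equivariant,
    \item[(iii$'$)] $h=\Phi_1$ and $\Phi_\tau$ are equivariant.
\end{itemize}
If these conditions fail, then $S=a\Z$ for some $a\ge0$.
\end{theorem}
\begin{proof}
By the chain rule, the flow $L_g\circ\Phi_t\circ L_g^{-1}$ is generated by $(L_g)_*\phi$. A flow and its generator determine each other, so (i) and (ii) are equivalent. The set $S$ is a subgroup of $\R$ by the flow property and is closed by continuity. Hence $S=\R$ or $S=a\Z$, and only in the first case does it contain both $1$ and $\tau$.
\end{proof}

This contains every valid implication of~\cite[Theorem~3.4]{APO}, and it uses no Lie theory. It also shows that, for each fixed $\phi$, the original equivalence holds with the terminal time $1$ replaced by any $T$ outside a discrete subset of $\R$.

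The theorem is sharp. If (iii) holds and (i) fails, it gives $S=\frac1m\Z$ for some integer $m\ge1$, and each $m$ is realised by $m$ times the field~\eqref{eq:rotation}.

\subsection{Failure of the converse at a single time}\label{sec:counter}
Integrating~\eqref{eq:lie} gives
\begin{equation}\label{eq:average}
    h^*X-X=\int_0^1\Phi_t^*[\phi,X]\,\dd t\,.
\end{equation}
For connected $G$, condition (i) says that the integrand vanishes for all induced $X$, while (iii) says only that the integral does. This locates the error in~\cite{APO}, where the vanishing of a Lie bracket is deduced from the commutation of two time-one maps. The failure is not an effect of the non-compact group used in~\eqref{eq:rotation}.

\begin{theorem}\label{thm:always}
Let a compact connected Lie group $G$ act non-trivially on $M$. Then there is a non-equivariant vector field on $M$ whose time-one map is the identity.
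\end{theorem}
\begin{proof}
Some circle subgroup acts non-trivially. Let $X$ be its induced field, scaled so that its time-one map is the identity. Choose $g$ in the circle and $p\in M$ with $q=L_gp\ne p$, so that $X_q\neq0$. Let $F$ be a diffeomorphism which is the identity near $q$, fixes $p$, and has $\dd F_p=2\,\id$. It can be obtained from a cut-off radial flow in a chart at $p$. The field $\phi=F_*X$ has time-one map $F\circ\id\circ F^{-1}=\id$, but $(L_g)_*\phi_p=2X_q\ne X_q=\phi_q$.
\end{proof}

The next two examples exclude two other natural repairs: assuming that $\phi$ is small, and asking only for \emph{some} equivariant field with time-one map $h$.

\begin{example}\label{ex:circle}
Let $G=\R/\Z$ act on $M=\R/\Z$ by rotations. For an integer $k\ge1$ and $0<\epsilon<1$, put
\begin{equation*}
    \phi=\frac{\partial_x}{k(1+\epsilon\cos 2\pi kx)}\,,\qquad s(x)=kx+\frac{\epsilon}{2\pi}\sin 2\pi kx\,.
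\end{equation*}
The strictly increasing function $s$ grows at unit rate along solutions lifted to $\R$, and $s(x+1/k)=s(x)+1$. Hence $h(x)=x+1/k$, which is equivariant, although $\phi$ is not. Taking $k$ large and then $\epsilon$ small makes $\phi$ arbitrarily small in any given $C^r$ norm.
\end{example}

\begin{example}\label{ex:hopf}
Let $G=\SO(4)$ act on $M=S^3\subset\mathbb C^2$. The antipodal map is equivariant, and it is the time-one map of the flow $\Phi_t(p)=e^{i\pi t}p$. The stabiliser $\SO(3)$ of a point fixes no non-zero tangent vector there, so the only equivariant vector field is zero. Thus a parameterisation of the equivariant vector fields, such as the one by differential invariants in~\cite{APO}, need not reach every equivariant NODE.
\end{example}

\subsection{Analytic and gradient NODEs}\label{sec:rigid}
We now prove the original equivalence of (i), (ii) and (iii) for two classes of fields. By Theorem~\ref{thm:main}, only the implication from (iii) to (i) is at issue. The first class is relevant to networks with analytic activation functions. It includes the gradient of any analytic potential with a critical point, taken in an analytic metric.

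\begin{theorem}\label{thm:analytic}
Let $G$ be connected, and let $M$, the action and $\phi$ be real analytic. Suppose that $\phi$ has a zero at which its linearisation $A$ has only real eigenvalues. Then (i), (ii) and (iii) are equivalent.
\end{theorem}
\begin{proof}
Assume (iii), and suppose that $[\phi,X]\ne0$ for some induced $X$. Take analytic coordinates centred at the zero of $\phi$. Since $M$ is connected, the Taylor series of $[\phi,X]$ has a lowest non-zero homogeneous term $P$, of degree $d\ge0$. As $\Phi_t(x)=e^{tA}x+O(|x|^2)$, the terms of degree $d$ in~\eqref{eq:average} give
\begin{equation*}
    0=\int_0^1e^{-tA}P(e^{tA}x)\,\dd t=\Bigl(\int_0^1e^{t\ad_A}\,\dd t\Bigr)P\,,
\end{equation*}
where $\ad_A=[Ax,\,\cdot\,]$ acts on homogeneous polynomial fields of degree $d$. The eigenvalues of $\ad_A$ have the form $\mu=a_{i_1}+\dots+a_{i_d}-a_j$, where the $a_i$ are the eigenvalues of $A$, so they are real. The operator in parentheses has eigenvalues $\int_0^1e^{t\mu}\,\dd t>0$ and is therefore invertible. Thus $P=0$, a contradiction.
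\end{proof}

The hypothesis on the zero cannot be omitted. The analytic field in Example~\ref{ex:circle} has no zero, and the zero of~\eqref{eq:rotation} has eigenvalues $\pm2\pi i$. For gradient fields on closed manifolds we need neither analyticity nor non-degeneracy of the critical points.

\begin{theorem}\label{thm:gradient}
Let a compact connected Lie group $G$ act by isometries on a closed Riemannian manifold $M$, and let $\phi=\grad f$ with $f$ smooth. Then (i), (ii) and (iii) are equivalent, and they hold exactly when $f$ is invariant.
\end{theorem}
\begin{proof}
Invariance of $f$ gives (i), so it suffices to deduce invariance from (iii). Since generators of circles span $\mathfrak g$, we may take $G=\R/2\pi\Z$, with induced field $X$. Put $f_\theta=f\circ L_\theta$. Its gradient flow is $L_\theta^{-1}\circ\Phi_t\circ L_\theta$, so by (iii) \emph{every $\grad f_\theta$ has the same time-one map $h$}.

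Suppose that $f$ is not invariant. Then some Fourier component
\begin{equation*}
    w=\int_0^{2\pi}f_\theta\cos(m\theta+b)\,\dd\theta\,,\qquad m\ge1\,,\quad b\in\R\,,
\end{equation*}
has a positive maximum, at a point $q$. The Hessian of $w$ at $q$ is negative semi-definite, and it is non-zero because $X^2w=-m^2w$. Hence its trace satisfies $\Delta w(q)<0$.

The map $h$ preserves each field $\grad f_\theta$, being its time-one map, so it preserves $\grad w$. It therefore carries zeros of $\grad w$ to zeros with conjugate linearisations. Taking traces gives $\Delta w(h^k(q))=\Delta w(q)$ for all $k\ge0$. At a limit point $z$ of the sequence $h^k(q)$, we obtain $\Delta w(z)<0$.

On the other hand, $f(h^k(q))$ is non-decreasing in $k$, so $f(h(z))=f(z)$. A function increases strictly along its non-constant gradient lines. Applied to $f$, this gives $h(z)=z$. Applied to $f_\theta$, it then shows that $z$ is a critical point of every $f_\theta$. Linearising the flows at $z$ yields
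\begin{equation*}
    \det \dd h_z=\det e^{\Hess_zf_\theta}=e^{\Delta f_\theta(z)}\,.
\end{equation*}
Thus $\Delta f_\theta(z)$ is independent of $\theta$, and so $\Delta w(z)=0$, a contradiction.
\end{proof}

\section{Augmentation and universality}\label{sec:augmentation}
Two ways of representing a map by a flow on $TM$ occur in~\cite{APO}. The first is the embedding formula in the proof of its Theorem~4.1, and the second is the model to which its universality corollaries refer. We need to keep them apart.

\begin{definition}\label{dfn:augmented}
A map $h:M\to M$ \textit{embeds pointwise} in a flow $\Psi$ on $TM$ if for each $p\in M$ there is a vector $v(p)\in T_pM$ with
\begin{equation}\label{eq:embedding}
    h(p)=\pi\Psi_1(v(p))\,.
\end{equation}
It is an \textit{augmented NODE} if this holds with $v=0$ and with $\Psi$ the flow of an autonomous second-order equation on $M$. The augmented NODE is called \textit{equivariant} if $\Psi$ is equivariant.
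\end{definition}

\subsection{Embedding in flows on the tangent bundle}
The argument in~\cite{APO} chooses a path from each $p$ to $h(p)$ and tries to separate the lifts of these paths to $TM$. If the paths are geodesics, their lifts already belong to one flow.

\begin{theorem}\label{thm:geodesic}
Suppose that $G$ preserves a complete Riemannian metric on $M$, as is always the case if $G$ is trivial or compact. Then every map $h:M\to M$ embeds pointwise in an equivariant second-order flow on $TM$, which does not depend on $h$.
\end{theorem}
\begin{proof}
Let $\Psi$ be the geodesic flow, which commutes with isometries and has $\pi\Psi_1=\Exp$. Since $\Exp_p$ is surjective, we can choose $v(p)$ with $\Exp_pv(p)=h(p)$.
\end{proof}

For trivial $G$ this proves~\cite[Theorem~4.1]{APO} in the pointwise sense. For compact $G$ it proves~\cite[Theorem~4.5]{APO} in the same sense. For general $G$ the latter theorem is false, even with no condition on $v$.

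\begin{example}\label{ex:shear}
Let $G=\SL(2,\R)$ act on the circle $M$ of rays in $\R^2$. The action is transitive and commutes with the antipodal map $h$. Let $p$ be the ray through $(1,0)$ and let $g(x,y)=(x+y,y)$. The only rays fixed by $g$ are $\pm p$. In the coordinate $s=y/x$ near $p$, it acts by $s\mapsto s/(1+s)$, so it fixes every $v\in T_pM$.

If $\Psi$ is an equivariant flow on $TM$, then $g$ also fixes $\pi\Psi_t(v)$ for all $t$. This curve is continuous and lies in $\{p,-p\}$, so it is constant. Hence $\pi\Psi_1(v)=p\ne h(p)$ for every $v\in T_pM$.
\end{example}

Moreover, $v$ cannot in general be made either continuous or equivariant in Theorem~\ref{thm:geodesic}. In particular, it cannot be set to zero.

\begin{example}\label{ex:uniform}
If $v$ is continuous, then $\pi\circ\Psi_t\circ v$ is a homotopy from the identity to $\tilde h=\pi\circ\Psi_1\circ v$. On the unit circle, $\tilde h$ has degree $1$ and the reflection $h(z)=\bar z$ has degree $-1$. Two maps into the circle that are nowhere antipodal are homotopic, so $\tilde h(z)=-h(z)$ for some $z$. Thus $h$ is not a uniform limit of augmented NODEs.

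If $v$ and $\Psi$ are equivariant, the stabiliser of $p$ fixes the curve $\pi\Psi_t(v(p))$. For $\SO(4)$ acting on $S^3$, this curve lies in $\{p,-p\}$ and is constant. The identity is therefore the only equivariant augmented NODE, and the antipodal map cannot be approximated even at one point.
\end{example}

\subsection{Universality of augmented NODEs}
Although the initial velocity cannot simply be discarded, the effect of a smooth one can be reproduced approximately from rest. We make the state of rest unstable and apply an exponentially small force. Its direction determines the geodesic along which the point leaves, and its size determines the time of departure. To cover a distance $r<1$, the point waits until time $1-r$ and then moves at unit speed.

\begin{theorem}\label{thm:delay}
Let $G$ act by isometries on a complete Riemannian manifold $M$, and let $V$ be an equivariant vector field. On every compact set $K\subset M$, the map $p\mapsto\Exp_pV_p$ is a uniform limit of equivariant augmented NODEs.
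\end{theorem}
\begin{proof}
Multiply $V$ by a cut-off function of $|V|^2$ equal to $1$ on $K$, and rescale the metric by a constant, which does not change $\Exp$. We may then assume that $|V|\le1/3$ on $M$. For $\lambda\ge1$, consider
\begin{equation}\label{eq:delay}
    D_t\dot u=\lambda(1-|\dot u|^2)\,\dot u+W_u\,,\qquad W=e^{-\lambda}\,\frac{\sinh(\lambda|V|)}{|V|}\,V\,,
\end{equation}
with $u(0)=p\in K$ and $\dot u(0)=0$, where $D_t$ is the covariant derivative along $u$. The map $x\mapsto x\sinh|x|/|x|$ on a Euclidean space is smooth, and its derivative has norm $\cosh|x|$. Hence $W$ is smooth and equivariant, and
\begin{equation*}
    |W|\le e^{-2\lambda/3}\,,\qquad|\nabla W|\le\lambda e^{-2\lambda/3}|\nabla V|\,.
\end{equation*}
The speed decreases whenever it equals $2$, so $|\dot u|<2$. For $t\in[0,1]$ the solution thus stays in the compact set $K'$ of points at distance at most $2$ from $K$. Multiply the right-hand side of the equation by a cut-off function of $|\dot u|^2$, equal to $1$ for $|\dot u|\le2$ and to $0$ for $|\dot u|\ge3$. Our solutions are unchanged, and now every solution has bounded speed and exists for all times. So $p\mapsto u(1)$ is the restriction to $K$ of an equivariant augmented NODE.

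We first freeze the force. Let $y(t),w(t)\in T_pM$ be the parallel transports of $\dot u(t)$ and $W_{u(t)}$ back along $u$, so that
\begin{equation*}
    \dot y=\lambda(1-|y|^2)\,y+w(t)\,,\qquad y(0)=0\,.
\end{equation*}
Gr\"onwall's inequality gives $|y(t)|\le e^{\lambda(t-2/3)}$. With $C=\max_{K'}|\nabla V|$, it follows that
\begin{equation*}
    |w(t)-w(0)|\le C\lambda e^{-2\lambda/3}\int_0^t|y(s)|\,\dd s\le Ce^{\lambda(t-4/3)}\,.
\end{equation*}
Let $\bar y$ solve the same initial value problem with $w(0)$ in place of $w(t)$. The map $y\mapsto|y|^2y$ is the gradient of a convex function, so the cubic term does not increase $|y-\bar y|$. Therefore $\frac{d}{dt}|y-\bar y|\le\lambda|y-\bar y|+Ce^{\lambda(t-4/3)}$ almost everywhere, and
\begin{equation}\label{eq:freeze}
    |y-\bar y|\le Ce^{-\lambda/3}\quad\text{on }[0,1]\,.
\end{equation}

Next we analyse the frozen equation. Write $V_p=r\nu$ with $|\nu|=1$ and $0\le r\le1/3$. Then $\bar y=\sigma\nu$, where
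\begin{equation*}
    \dot\sigma=\lambda(1-\sigma^2)\,\sigma+c\,,\qquad\sigma(0)=0\,,\qquad c=e^{-\lambda}\sinh\lambda r\,.
\end{equation*}
We claim that $\ell_\lambda(r)=\int_0^1\sigma\,\dd t$ tends to $r$ as $\lambda\to\infty$. This is clear for $r=0$, so let $r>0$. By comparison, $0\le\sigma\le1+c$ and $\sigma\le ce^{\lambda t}$, so $\sigma(t)\to0$ for $t<1-r$. Since $\dot\sigma\ge c$ whenever $\sigma\le1$, we have $\sigma(1/\lambda)\ge c/\lambda$. The equation also gives $\frac{d}{dt}\sigma^{-2}\le-2\lambda(\sigma^{-2}-1)$, and hence
\begin{equation*}
    \sigma(t)^{-2}\le1+(\lambda/c)^2e^{2-2\lambda t}\quad\text{for }t\ge1/\lambda\,.
\end{equation*}
Thus $\sigma(t)\to1$ for $t>1-r$, and bounded convergence proves the claim. Each $\ell_\lambda$ is non-decreasing in $r$, by comparison, and the limit is continuous. The convergence is therefore uniform on $[0,1/3]$.

Finally, we return to $M$. A parallel orthonormal frame $E$ along $u$ solves $\dot E=\sum_iy^i(t)B_i(E)$, where the $y^i$ are the components of $y$ in $E(0)$ and the $B_i$ are the standard horizontal fields on the orthonormal frame bundle~\cite{KN}. With $\bar y$ in place of $y$, the solution projects to a reparameterised geodesic ending at $\Exp_p(\ell_\lambda(r)\nu)$. Since $|y|,|\bar y|\le2$, both solutions stay in the compact set of frames over $K'$. Gr\"onwall's inequality and~\eqref{eq:freeze} now give
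\begin{equation*}
    \dist\bigl(u(1),\Exp_p(\ell_\lambda(r)\nu)\bigr)\le C'e^{-\lambda/3}\,,
\end{equation*}
with $C'$ independent of $\lambda$ and of $p\in K$. Hence $u(1)\to\Exp_pV_p$ uniformly on $K$.
\end{proof}

The first consequence is that~\cite[Corollary~4.2]{APO} does hold on every connected manifold if approximation is understood in measure.

\begin{corollary}\label{cor:measure}
Give $M$ any complete metric. Let $\mu$ be a finite Borel measure on $M$, let $h:M\to M$ be continuous, and let $\epsilon>0$. Then some augmented NODE $\tilde h$ satisfies $\dist(\tilde h,h)<\epsilon$ outside a set of measure less than $\epsilon$.
\end{corollary}
\begin{proof}
For each $p$, extend a vector in $\Exp_p^{-1}(h(p))$ to a vector field. By continuity we obtain a countable open cover $\{U_i\}$ of $M$ and fields $V^i$ with $\dist(\Exp V^i,h)<\epsilon/2$ on $U_i$. By inner regularity of $\mu$, there are finitely many disjoint compact sets $K_i\subset U_i\setminus\bigcup_{j<i}U_j$ whose union $K$ satisfies $\mu(M\setminus K)<\epsilon$. Using bump functions, choose a vector field $V$ equal to $V^i$ on each $K_i$, and apply Theorem~\ref{thm:delay} with $G$ trivial.
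\end{proof}

The second consequence recovers~\cite[Corollary~4.6]{APO} for a class of geometries that includes Euclidean and hyperbolic space.

\begin{corollary}\label{cor:hadamard}
Let $G$ act by isometries on a Cartan--Hadamard manifold $M$. Every smooth equivariant map $h:M\to M$ is, on each compact set, a uniform limit of equivariant augmented NODEs.
\end{corollary}
\begin{proof}
The field $V_p=\Exp_p^{-1}h(p)$ is smooth, and it is equivariant because $h$ and $(\pi,\Exp)$ are. Theorem~\ref{thm:delay} applies.
\end{proof}

\begin{example}
Theorem~\ref{thm:delay} also covers the map $h(r,\theta)=(1/r,\theta)$ of the punctured plane with $G=\SO(2)$, which is learned numerically in~\cite[Example~4.9]{APO}. With $\rho=\log r$, the metric $\dd\rho^2+\dd\theta^2$ is complete and invariant, and $h=\Exp\circ V$ for the equivariant field $V=-2\rho\,\partial_\rho$.
\end{example}

\section{Conclusion}
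In this paper, we have reduced the relation between the three notions of equivariance for a manifold NODE to the fact that the equivariant times of a flow form a closed subgroup of $\R$. Two incommensurable times force this subgroup to be all of $\R$. A single time does not, which is why the main theorem of~\cite{APO} cannot be proved as stated. The direction used to build models is unaffected: an equivariant vector field, obtained from differential invariants or otherwise, always gives an equivariant NODE.

Theorems~\ref{thm:analytic} and~\ref{thm:gradient} give sufficient conditions for the single-time converse, and we do not claim that they are necessary. For augmented NODEs we have established universality in measure in general, and local uniform universality on Cartan--Hadamard manifolds. We leave open whether every diffeomorphism of a closed manifold that is homotopic to the identity is a uniform limit of augmented NODEs.

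\end{document}
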